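\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TC}{\mathrm{TC}}

\begin{document}
\title{On the Capacity of Approximate Group Codes Over Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubling of a code over an Abelian group is the entropy of the sum of two independent codewords minus the entropy of one, per letter. It vanishes exactly for shifted group codes. For regular channels we show that the largest reliable rate of codes with doubling $\delta$ is $\max\{I(X;Y): H(X+X')-H(X)\le\delta\}$, where $X'$ is an independent copy of the input letter $X$. This holds for all sufficiently small $\delta$. It holds for every $\delta$ when the channel is close to a regular channel whose optimal input is uniform. Regularity means linearly independent rows together with two conditions on subgroups, which are automatic for alphabets of prime size. The converse applies to arbitrary codes and rests on a new inequality for the mutual information of weakly correlated vectors. In the second case it yields the sum capacity of an associated three-user interference channel. We also show, for every finite Abelian group and every channel, that vanishing doubling gives exactly the capacity of group codes.
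\end{abstract}

\section{Introduction}

How much rate is lost by requiring a code to have algebraic structure is an old question. Linear codes lose nothing on the binary symmetric channel \cite{elias}, but Ahlswede showed that they do lose on general channels \cite{ahlswede}. Como and Fagnani \cite{como} found the capacity of Abelian group codes on symmetric channels. Sahebi and Pradhan \cite{sp11} gave bounds for arbitrary discrete memoryless channels, and further achievability results appear in \cite{sp13,pang}. The loss has two causes. Each letter of a shifted group code is uniform over a coset, and each subgroup of the code imposes a rate constraint of its own.

In a network this loss can be worth accepting \cite{km,nazer,bresler}. The useful property of a group code there is that the sum of two codewords has no more entropy than one codeword. Exact closure under addition can therefore be traded against rate, and partitioned coset codes \cite{psp} and quasi-structured codes \cite{qsc} do this. For instance, the words of type $P$ in suitable coset codes reach the mutual information of the input $P$. The entropy of a sum then exceeds that of one codeword by at most $H(P*P)-H(P)$ per letter.

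Such constructions leave open whether a different code could reach the same rate with a smaller excess, and we know of no matching converse. In the examples of \cite[Props.~1 and 2]{psp}, where coset codes are shown to be optimal, every user attains its point-to-point capacity, so the tradeoff does not enter the converse. Sumset inequalities have given converses for degrees of freedom \cite{wsv} and for distributed computation \cite{sun}, and Lau and Nair \cite{lau} found entropy inequalities whose extremizers are uniform on subgroups. In the present problem the extremizers are in general not uniform.

We determine the tradeoff for a class of channels that we call regular. Theorem \ref{main} gives a single-letter formula when the allowed excess is small. For channels close to a regular channel with uniform optimal input it gives the whole curve, from the group code capacity to the Shannon capacity. This covers all channels over a finite field with sufficiently low noise. Some restriction is necessary, because the formula fails for a large excess on very noisy channels. Theorem \ref{zero} has no hypothesis on the channel, and says that a vanishing excess gains nothing over exact group codes. Both theorems lead to capacity results for a three-user interference channel in which the codes are unrestricted (Theorem \ref{ic}).

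The main difficulty is the converse. The entropy of a sum is usually bounded by the chain rule, as in \cite{shamai}. This is not enough here, since the redundant letters of a reliable code are determined by the earlier letters and contribute nothing to that bound. We show instead that mutual information is superadditive over weakly correlated letters, up to an error that depends only on noisy versions of the two vectors (Lemma \ref{key}). The error is small because a good code has nearly independent output letters, a fact used differently in \cite{pw}. The proof of the lemma is modeled on Samorodnitsky's comparison of noise with erasures \cite{sam}. His inequality concerns norms. We need one for Shannon entropy, and obtain it with a functional from entropic optimal transport \cite{feydy}. Theorem \ref{zero} is proved separately, using the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{ggmt}.

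Section \ref{notation} contains the definitions. Section \ref{bounds} states the main theorems and proves the lower and upper bounds. Section \ref{special} treats special cases and the interference channel. Three lemmas are proved in the appendix.

\section{Definitions and notation}\label{notation}

\subsubsection{Group Codes}
Throughout, $G$ is a finite Abelian group with $|G|\ge2$. A code is a nonempty set $\CC\subseteq G^n$, and its rate is $\frac1n\log|\CC|$. Logarithms are natural. A shifted group code is a coset of a subgroup of $G^n$. For a subgroup $K$, the coset containing $x$ is written $[x]_K$. A subgroup of a group $\Gamma$ is \emph{fully invariant} if every endomorphism of $\Gamma$ maps it into itself.

\subsubsection{Channel Model}
The channel $(G,\mathcal{Y},W)$ is discrete and memoryless. We view $W$ as a matrix with rows $W_x$. An input law $P$ gives the output law $PW$ and the mutual information $I(P)$. The Shannon capacity is $C_{|G|}=\max_P I(P)$. For $S\subseteq G$, we write $C_S^U$ for the value of $I$ at the uniform law on $S$.

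Vectors are in boldface, and $\bY,\bY'$ are the channel outputs for inputs $\bX,\bX'$. The letters before position $i$ form $\bX_{<i}$, and all letters except the $i$th form $\bX_{\sim i}$. The total correlation of a vector is
\[
\TC(\bA)=\sum_i H(A_i)-H(\bA)=\sum_i I(A_i;\bA_{<i}).
\]
If $X_i$ has law $P_i$, then
\begin{equation}\label{tc}
I(\bX;\bY)=\sum_i I(P_i)-\TC(\bY).
\end{equation}

\subsubsection{Doubling}
For independent random variables $A,A'$ in a finite Abelian group, let
\begin{equation}\label{ddef}
d(A,A')=H(A+A')-\tfrac12H(A)-\tfrac12H(A')=\tfrac12I(A;A+A')+\tfrac12I(A';A+A').
\end{equation}
This is the entropic Ruzsa distance between $A$ and $-A'$ \cite{ruzsa,gmt}. We also write $d(P,P')$ in terms of the laws, and put $d(P)=d(P,P)=H(P*P)-H(P)$.

We use two standard facts. First, $d(A,A')=0$ if and only if $A$ and $A'$ are uniform on cosets of the same subgroup. Indeed, by \eqref{ddef} each law must be invariant under the differences of the support of the other. Second, every homomorphism $\pi$ satisfies the fibring inequality \cite{gmt}
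\begin{equation}\label{fibre}
d(A,A')\ge d(\pi A,\pi A')+d(A|\pi A,\,A'|\pi A'),
\end{equation}
where the last term is the average of $d$ over the pairs of conditional laws. It follows from $H(A+A')\ge H(\pi A+\pi A')+H(A+A'|\pi A,\pi A')$.

The \emph{doubling} of a code $\CC$ is $\frac1n d(\bX,\bX')$, where $\bX,\bX'$ are independent and uniform on $\CC$. It is zero exactly for shifted group codes, and it is at most $\frac1n\log(|\CC+\CC|/|\CC|)$.

\subsubsection{Achievability and Capacity}
A rate $R$ is achievable with doubling $\delta$ if, for every $\epsilon>0$ and all large $n$, some code has rate at least $R-\epsilon$, average error probability at most $\epsilon$, and doubling at most $\delta+\epsilon$. The supremum of these rates is $C_G(\delta)$. The supremum of the rates achievable by shifted group codes is $C_G$, as in \cite{sp11}. Thus $C_G\le C_G(\delta)\le C_{|G|}$.

\subsubsection{Regular Channels}
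A channel is \emph{regular} if it has the following three properties.
\begin{itemize}
\item[(R1)] The rows of $W$ are linearly independent.
\item[(R2)] Among all cosets of all subgroups of $G$, exactly one coset $S$ maximizes $C_S^U$. If $S\ne G$, the uniform law on $S$ does not maximize $I$ among laws on $S$.
\item[(R3)] Let $\Gamma$ be the subgroup of which $S$ is a coset, and let $X$ be uniform on $S$. Every fully invariant subgroup $K$ of $\Gamma$ other than $\{0\}$ and $\Gamma$ satisfies
\[
\frac{H(X|Y,[X]_K)}{\log|K|}<\frac{H(X|Y)}{\log|\Gamma|}.
\]
\end{itemize}
By (R1), $I(P)$ is strictly concave and $|\Gamma|\ge2$. Condition (R3) is a strict form of the subgroup constraints of \cite{como,sp11}. If $|G|$ is prime, (R1) implies the other two conditions.

\subsubsection{Typicality and Norms}
Typicality means strong typicality. We write $o_\epsilon(1)$ for a quantity that tends to zero with $\epsilon$, uniformly in the block length. The $\ell_1$ norm is $\|\cdot\|$. Pinsker's inequality and the $\chi^2$ bound give
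\begin{equation}\label{pinsker}
\tfrac12\|Q-P\|^2\le D(Q\|P)\le \frac{\|Q-P\|^2}{\min_xP(x)}.
\end{equation}

\section{Bounds on the Capacity of Approximate Group Codes}\label{bounds}

\begin{theorem}\label{main}
The formula
\begin{equation}\label{formula}
C_G(\delta)=\max\{I(P):\ H(P*P)-H(P)\le\delta\}
\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[(a)] $W$ is regular and $0\le\delta\le\delta_0$, where $\delta_0>0$ depends on $W$.
\item[(b)] $\delta\ge0$ is arbitrary, and $W$ lies in a sufficiently small neighborhood of a regular channel $W_0$, with the same alphabets, whose Shannon capacity is achieved by the uniform law on $G$. The neighborhood does not depend on $\delta$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{zero}
For every finite Abelian group $G$ and every channel $(G,\mathcal{Y},W)$,
\[
\lim_{\delta\to0}C_G(\delta)=C_G(0)=C_G.
\]
\end{theorem}

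\subsection{Lower bound}
Over fields, and for a pair of codes, the following rates are implicit in \cite{psp}. We need a single code over a group.

\begin{theorem}\label{lower}
Let $X$ have a law $P$ supported on a coset of a nontrivial subgroup $\Gamma\le G$. Suppose that every nontrivial fully invariant subgroup $K$ of $\Gamma$ satisfies
\begin{equation}\label{stable}
\frac{H(X|Y,[X]_K)}{\log|K|}\le\frac{H(X|Y)}{\log|\Gamma|}.
\end{equation}
Then $C_G(d(P))\ge I(P)$.
\end{theorem}
\noindent\textbf{Proof:} A shift does not change the doubling, so we assume that $P$ is a law on $\Gamma$. We may also assume $I(P)>0$.

\subsubsection{Construction of the ensemble}
Fix $\epsilon>0$. Let $P_n\to P$ be $n$-types supported within the support of $P$. Let $\T$ be the type class of $P_n$, and let $\bX$ be uniform on $\T$. Put $l=\lceil n(H(X|Y)/\log|\Gamma|+\epsilon)\rceil$. Define $\psi:\Gamma^n\to\Gamma^l$ by $\psi(x)_j=\sum_i\psi_{ji}(x_i)$, where the $\psi_{ji}$ are independent uniform endomorphisms of $\Gamma$. Our building blocks are the fibres $\T_t=\{x\in\T:\psi(x)=t\}$.

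\subsubsection{Error analysis}
The decoder for $\T_t$ looks for a unique word of $\T_t$ jointly typical with the output. Let $x$ be sent and let $\tilde x\ne x$. Let $K$ be the smallest fully invariant subgroup containing all letters of $\tilde x-x$. Then $\psi(\tilde x-x)$ is uniform on $K^l$. At most $\exp(n[H(X|Y,[X]_K)+\epsilon/2])$ words of $x+K^n$ are jointly typical with the output, provided the typicality tolerance is small enough. By \eqref{stable}, the error probability averaged over $\psi$ and $t=\psi(\bX)$ is at most
\[
o(1)+\sum_K|K|^{-l}\exp\big(n[H(X|Y,[X]_K)+\epsilon/2]\big)=o(1).
\]
Fix a $\psi$ that meets this bound, and draw $t$ from the law of $\psi(\bX)$. With probability $1-o(1)$, the code $\T_t$ has error probability $o(1)$ and
\begin{equation}\label{size}
|\T_t|\ge \frac{|\T|\,e^{-\sqrt n}}{|\psi(\Gamma^n)|}\ge\exp\big(n[I(P)-\epsilon\log|\Gamma|-o(1)]\big).
\end{equation}

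\subsubsection{Doubling of the code}
Let $d_{t,t'}$ be the value of $d$ at the uniform laws on $\T_t$ and $\T_{t'}$. For independent draws $t,t'$, inequality \eqref{fibre} gives
\[
\E\,d_{t,t'}\le d(\bX,\bX')\le nH(P_n*P_n)-\log|\T|=n(d(P)+o(1)).
\]
Fix $m$ and make independent draws $t_j$, $j\in\mathbb{Z}_m$. We always have $0\le d_{t,t'}\le n\log|\Gamma|$. By Markov's inequality, with probability at least $\epsilon/(1+\epsilon)$,
\begin{equation}\label{avg}
\sum_{j,k}d_{t_j,t_k}\le(1+\epsilon)m^2n\Big(d(P)+\frac{\log|\Gamma|}{m}+o(1)\Big).
\end{equation}
Hence for large $n$ we can choose $m$ reliable fibres that satisfy both \eqref{size} and \eqref{avg}. Let $\{w_j\}$ be a reliable code with $m$ words and length $\lceil\sqrt n\rceil$, and put
\[
\CC=\bigcup_{j\in\mathbb{Z}_m}\{w_j\}\times\T_{t_{j+1}}\times\cdots\times\T_{t_{j+m}}.
\]
This code is decoded by finding $j$ first, and its rate is at least $I(P)-\epsilon\log|\Gamma|-o(1)$. Its $m$ parts have equal size, so a uniform codeword lies in a uniform part. Conditioning on the parts of two independent codewords shows that their value of $d$ is at most $2\log m+\frac1m\sum_{j,k}d_{t_j,t_k}$. Divide by the length and use \eqref{avg}. Then let $n\to\infty$, $m\to\infty$ and $\epsilon\to0$. Other block lengths are obtained by padding with constant letters. \hfill$\square$

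\subsection{Upper bound}
For $\lambda\ge0$ and independent vectors $\bX,\bX'$ in $G^n$, define
\[
F(\bX,\bX')=\tfrac12I(\bX;\bY)+\tfrac12I(\bX';\bY')-\lambda\,d(\bX,\bX').
\]
Let $M_n$ be the maximum of $F$ over all pairs of laws on $G^n$, and let $M_0=0$.

\begin{theorem}\label{upper}
Suppose that either (a) $W$ is regular and $\lambda$ is sufficiently large, or (b) $\lambda\ge0$ is arbitrary and $W$ is sufficiently close to a channel $W_0$ as in Theorem \ref{main}(b). Then $M_n\le nM_1$ for every $n$.
\end{theorem}
\noindent\textbf{Proof:} We treat the two cases together. A statement holds \emph{eventually} if it holds for all large $\lambda$ in case (a), and for all $\lambda\ge0$ and all $W$ near $W_0$ in case (b). The thresholds never depend on $n$. In case (b) we have $S=G$, and all channels near $W_0$ are regular.

After shifting the inputs we assume $S=\Gamma$. Let $U$ be uniform on $\Gamma$, and put $q=|\Gamma|$ and $p=1/(2q)$. Note that $M_1\ge C_S^U$. For a pair $\bX,\bX'$ whose letters have laws $P_i,P_i'$, define
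\begin{align*}
b_i&=\max(\|P_i-U\|,\|P_i'-U\|), & b&=\max_ib_i,\\
\tau_i&=I(Y_i;\bY_{\sim i}),\quad \tau_i'=I(Y_i';\bY'_{\sim i}), & \tau&=\max_i\max(\tau_i,\tau_i').
\end{align*}
We first show that $d$ is almost superadditive when $b$ and $\tau$ are small. We then show that they are small for a shortest counterexample.

\subsubsection{Degrading the channel to additive noise}
Let $N_r$ be the channel on $\Gamma$ that keeps its input with probability $r$ and otherwise outputs a uniform letter. By (R1), the restriction of $W$ to $\Gamma$ has a right inverse $L$, which can be chosen continuously in $W$. Let $\Pi$ and $\Pi'$ be the $q\times q$ and $|\mathcal{Y}|\times q$ matrices with all entries $1/q$. For small $r\in(0,1]$ the matrix $\Pi'+rL(\mathrm{Id}-\Pi)$ is stochastic, and following $W$ by it gives $N_r$. Fix such an $r$. In case (b) one value serves for all $W$ near $W_0$.

On input laws over $\Gamma$, each of the channels $T\in\{W,N_r,N_{r^2}\}$ therefore satisfies $\|QT-PT\|\ge r^2\|Q-P\|$. With $\rho=r^4p/2$, inequality \eqref{pinsker} gives
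\begin{equation}\label{reverse}
D(QT\|PT)\ge\rho\,D(Q\|P)\quad\text{for all $Q$ and all $P$ with }\min_xP(x)\ge p.
\end{equation}

\subsubsection{Superadditivity under weak correlation}
The following inequality is our main tool. It involves no group structure.

\begin{lemma}\label{key}
Let $\bA,\bB$ be jointly distributed vectors of length $n$ over an alphabet of size $q\ge2$. Suppose that each letter takes each value with probability at least $p>0$, and that
\[
\left|\frac{\Pr(A_i=x,B_i=y)}{\Pr(A_i=x)\Pr(B_i=y)}-1\right|\le\theta\quad\text{for all }i,x,y.
\]
Let $\tilde\bA,\tilde\bB$ be obtained from $\bA,\bB$ through memoryless channels that satisfy \eqref{reverse} with some $\rho\in(0,1]$. If $0<\alpha,\beta\le p\rho/6$ and $\alpha\beta\ge\theta^2$, then
\[
I(\bA;\bB)\ge\sum_iI(A_i;B_i)-\frac{3}{p\rho}\big(\alpha\,\TC(\tilde\bA)+\beta\,\TC(\tilde\bB)\big).
\]
\end{lemma}
\begin{proof}
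See Appendix \ref{appkey}.
\end{proof}

We apply it to a codeword and the sum of two codewords. After noise is added, the letters of the sum are much closer to independent than those of the summands. Taking $\alpha$ much smaller than $\beta$ then gives the following.

\begin{lemma}\label{doubling}
For every $s>0$ there is an $\eta>0$, depending only on $s,q,r$, with the following property. If $\bX,\bX'$ are independent vectors in $\Gamma^n$ with $b,\tau\le\eta$, then
\[
d(\bX,\bX')\ge\sum_id(P_i,P_i')-s\,b\,\big(\TC(\bY)+\TC(\bY')\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appdoubling}.
\end{proof}

\subsubsection{The letters of a maximizer}
Let $\kappa=\max_{x\in\Gamma}|D(W_x\|UW)-C_S^U|$. Then $\kappa\le\log q$, and in case (b) $\kappa\to0$ as $W\to W_0$. For a law $P$ on $\Gamma$,
\begin{equation}\label{Iexp}
I(P)=\sum_xP(x)D(W_x\|UW)-D(PW\|UW)\le C_S^U+\kappa\|P-U\|-\tfrac{r^2}{2}\|P-U\|^2.
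\end{equation}
For laws $P,P'$ on $\Gamma$,
\begin{equation}\label{dexp}
d(P,P')=\tfrac12D(P\|U)+\tfrac12D(P'\|U)-D(P*P'\|U).
\end{equation}
Since $P*P'-U=(P-U)*(P'-U)$, the last term vanishes to fourth order at $(U,U)$. Hence $d$ is convex in a neighborhood of $(U,U)$. By \eqref{pinsker}, in such a neighborhood we also have $d(P,P')\ge\frac18\max(\|P-U\|,\|P'-U\|)^2$.

\begin{lemma}\label{letters}
Eventually the following holds. If $n\ge1$, $M_n\ge M_{n-1}+M_1$, and $(\bX,\bX')$ attains $M_n$, then both vectors take values in $\Gamma^n$, and
\[
b\le\frac{16\kappa}{\rho(1+\lambda)},\qquad\tau\le4\kappa b.
\]
\end{lemma}
\begin{proof}
Fix $i$, and put $\iota_i=I(X_i;\bY_{\sim i})$ and $\iota_i'=I(X_i';\bY'_{\sim i})$. We have the identities
\begin{align*}
I(\bX;\bY)&=I(P_i)-\tau_i+I(\bX_{\sim i};\bY_{\sim i})\\
&=I(P_i)-\tau_i+\iota_i+I(\bX_{\sim i};\bY_{\sim i}|X_i).
\end{align*}
Applying \eqref{fibre} to the two coordinate projections gives
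\begin{align*}
d(\bX,\bX')&\ge d(\bX_{\sim i},\bX'_{\sim i}),\\
d(\bX,\bX')&\ge d(P_i,P_i')+d(\bX_{\sim i}|X_i,\,\bX'_{\sim i}|X_i').
\end{align*}
In each display, give the first line weight $1-\gamma$ and the second weight $\gamma$, where $\gamma\in[0,1]$. The terms of length $n-1$ contribute at most $M_{n-1}$ to $F$. Therefore
\begin{equation}\label{master}
C_S^U\le M_n-M_{n-1}\le\frac{I(P_i)+I(P_i')}{2}-\frac{\tau_i+\tau_i'}{2}+\gamma\,\frac{\iota_i+\iota_i'}{2}-\lambda\gamma\,d(P_i,P_i').
\end{equation}

\emph{The letters are close to $U$.} In case (a) take $\gamma=\lambda^{-1/2}$ and use $\iota_i,\iota_i'\le\log|G|$. As $\lambda\to\infty$, every limit point $(P,P')$ of the pairs $(P_i,P_i')$ has $d(P,P')=0$ and $I(P)+I(P')\ge2C_S^U$. Both laws are then uniform on cosets, and (R2) forces $P=P'=U$. In case (b) take $\gamma=0$. As $W\to W_0$, both laws in a limit point achieve the capacity of $W_0$, so again $P=P'=U$. By compactness, $b$ is eventually smaller than any given positive constant.

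\emph{The letters lie in $\Gamma$.} This needs proof only in case (a). Put $A=[X_i]_\Gamma$ and $A'=[X_i']_\Gamma$. Suppose that $t=\Pr(A\ne0)+\Pr(A'\ne0)$ is positive. It is small by the previous step. As $t\to0$,
\[
H(A)+H(A')\le(1+o(1))\,t\log(1/t),\qquad\Pr(A+A'\ne0)=(1+o(1))\,t.
\]
So eventually $H(A+A')\ge\frac34(H(A)+H(A'))$, that is, $d(A,A')\ge\frac14(H(A)+H(A'))$. Now condition on $A$ and $A'$. By \eqref{fibre} and $I(\bX;\bY)\le H(A)+I(\bX;\bY|A)$,
\[
M_n\le M_n+\big(\tfrac12-\tfrac\lambda4\big)\big(H(A)+H(A')\big).
\]
This is impossible for $\lambda>2$. Hence $t=0$.

\emph{The quantitative bounds.} We now have $P_i,P_i'\ge p$ on $\Gamma$. Apply \eqref{reverse} with $Q$ the conditional law of $X_i$ given $\bY_{\sim i}$, and average. This gives $\tau_i\ge\rho\iota_i$, and likewise $\tau_i'\ge\rho\iota_i'$. Take $\gamma=\rho/2$ in \eqref{master}, and use \eqref{Iexp} and $d(P_i,P_i')\ge b_i^2/8$. We obtain
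\[
\frac{\tau_i+\tau_i'}{4}+\Big(\frac{r^2}{4}+\frac{\lambda\rho}{16}\Big)b_i^2\le\kappa b_i.
\]
Since $r^2/4\ge\rho/16$, both bounds follow.
\end{proof}

\subsubsection{Reduction to a single letter}
Suppose that $n$ is the least integer with $M_n>nM_1$. Then $M_n>M_{n-1}+M_1$, so Lemma \ref{letters} applies to a maximizer. It shows that $\lambda b\le16\log q/\rho$, and that eventually $b$ and $\tau$ are small enough for Lemma \ref{doubling} with $s=\rho/(32\log q)$. By that lemma and \eqref{tc},
\[
M_n\le\sum_iF(X_i,X_i')-\big(\tfrac12-s\lambda b\big)\big(\TC(\bY)+\TC(\bY')\big)\le nM_1.
\]
This contradiction proves Theorem \ref{upper}. \hfill$\square$

\subsection{Matching the bounds}\label{match}
We now prove Theorem \ref{main}. Let $\lambda\ge\lambda_0$, where $\lambda_0$ is large in case (a) and $\lambda_0=0$ in case (b). By Lemma \ref{letters} with $n=1$, every single-letter maximizer of $F$ is supported on $\Gamma$ and is close to $(U,U)$. There $F$ is strictly concave, by (R1) and \eqref{dexp}. So the maximizer is unique, and by symmetry it has the form $(P_\lambda,P_\lambda)$.

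Uniqueness makes $P_\lambda$ continuous in $\lambda$, and Lemma \ref{letters} gives $P_\lambda\to U$ as $\lambda\to\infty$. By (R3) and continuity, every $P_\lambda$ satisfies \eqref{stable}, after we increase $\lambda_0$ in case (a) or shrink the neighborhood in case (b).

Apply Theorem \ref{upper} to two independent uniform codewords. With Fano's inequality it gives
\begin{equation}\label{tangent}
C_G(\delta)\le M_1+\lambda\delta=I(P_\lambda)+\lambda\big(\delta-d(P_\lambda)\big).
\end{equation}
The right side of \eqref{formula} obeys the same bound, by the definition of $M_1$. At $\delta=d(P_\lambda)$, Theorem \ref{lower} therefore shows that both sides of \eqref{formula} equal $I(P_\lambda)$. These values of $\delta$ cover the interval $(0,d(P_{\lambda_0})]$. At $\delta=0$ both sides equal $C_S^U$: let $\lambda\to\infty$ in \eqref{tangent} and take $P=U$ in Theorem \ref{lower}.

In case (b), $P_0$ achieves the Shannon capacity, so both sides equal $C_{|G|}$ for all $\delta\ge d(P_0)$. In case (a) we take $\delta_0=d(P_{\lambda_0})$ if this number is positive. Otherwise $P_{\lambda_0}=U$. The gradient of $d$ vanishes at $U$, so $U$ then maximizes $I$ among laws on $S$. By (R2) we have $S=G$, and both sides equal $C_{|G|}$ for every $\delta$. \hfill$\square$

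\subsection{Vanishing doubling on an arbitrary channel}
\begin{lemma}\label{robust}
Fix any channel $(G,\mathcal{Y},W)$. If $\bX,\bX'$ are independent vectors in $G^n$ with $d(\bX,\bX')\le n\epsilon$ and $H(\bX|\bY)\le n\epsilon$, then $H(\bX)\le n(C_G+o_\epsilon(1))$.
\end{lemma}
\begin{proof}
See Appendix \ref{approbust}.
\end{proof}
With Fano's inequality, the lemma gives $C_G\le C_G(0)\le C_G(\delta)\le C_G+o_\delta(1)$. This proves Theorem \ref{zero}.

\section{Special cases}\label{special}

\subsection{Fields and Cyclic Groups}
Let $G$ be the additive group of a finite field. Then (R3) is vacuous. The noiseless channel is regular, so \eqref{formula} holds for every $\delta$ on all channels close enough to it.

If $|\mathcal{Y}|\ge|G|$, almost every channel over the field is regular. Indeed, a failure of (R1) or (R2) puts $W$ in the zero set of one of finitely many nonzero analytic functions. These are a maximal minor of $W$, the differences $C_S^U-C_{S'}^U$, and the differences $D(W_x\|UW)-D(W_{x'}\|UW)$, where $U$ is uniform on a coset containing $x\ne x'$.

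A binary-input channel is regular whenever its capacity is positive. The constraint in \eqref{formula} is then $h(2u(1-u))-h(u)\le\delta$, where $u=P(1)$ and $h$ is the binary entropy function.

For $G=S=\mathbb{Z}_4$, condition (R3) reads $I(X;Y)<2I(X;Y|[X]_{2\mathbb{Z}_4})$. It holds for the quaternary symmetric channel with a small probability $t$ of each wrong letter, since the two conditional entropies in (R3) are asymptotic to $t\log(1/t)$ and $3t\log(1/t)$. This channel can therefore serve as $W_0$.

The formula does not hold for all $\delta$ on every regular channel. The doubling of a code never exceeds its rate, so $C_G(\delta)=C_{|G|}$ for $\delta\ge C_{|G|}$. Consider the Z-channel as its crossover probability tends to one. Its capacity tends to zero, while its unique optimal input tends to the law $(1-1/e,1/e)$, which has $d>0$. So \eqref{formula} fails at $\delta=C_{|G|}$ once the channel is noisy enough.

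\subsection{Small Doubling}
\begin{cor}
Let $W$ be regular, let $X$ have the uniform law $U$ on $S$, and let $\sigma^2$ be the variance of $D(W_X\|UW)$. Then
\[
C_G(\delta)=C_G+\sigma\sqrt{2\delta}+O(\delta)\qquad(\delta\to0).
\]
The same expansion holds if doubling is measured by $\frac1n\log(|\CC+\CC|/|\CC|)$.
\end{cor}
\begin{proof}
By Section \ref{match} and Theorem \ref{zero}, $C_G=C_S^U$, and the optimal law is supported on $S$ and tends to $U$. For $P=(1+g)U$ with $\E g(X)=0$,
\[
d(P)=\tfrac12\E g(X)^2+O(\|g\|^3),\qquad I(P)=C_S^U+\E[g(X)D(W_X\|UW)]+O(\|g\|^2).
\]
The first claim follows from the Cauchy--Schwarz inequality and its equality case.

The sumset constraint is the stronger one, so the second claim needs only achievability. Use a single fibre $\T_t$ that satisfies \eqref{size}. Its sumset lies in a coset of $\ker\psi$, so $|\T_t+\T_t|/|\T_t|\le e^{\sqrt n}|\Gamma|^n/|\T|$. The exponent of this ratio is $D(P\|U)=\frac12\E g(X)^2+O(\|g\|^3)$.
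\end{proof}

\subsection{A Three-User Interference Channel}
Consider the $3$-to-$1$ interference channel, in the sense of \cite{psp}, with inputs $X_1,X_2,X_3\in G$ and outputs
\[
Y_1=X_1+X_2+X_3,\qquad Y_2\sim W_{X_2},\qquad Y_3\sim W_{X_3}.
\]
The messages are independent, and receiver $j$ decodes message $j$ with vanishing average error probability. No structure is imposed on the codes.

\begin{theorem}\label{ic}
\begin{itemize}
\item[(i)] For every $G$ and $W$, the triple $(\log|G|-R,R,R)$ with $R\ge0$ is achievable if and only if $R\le C_G$.
\item[(ii)] Let $0\le R\le C_G(\delta_0)$ in case (a) of Theorem \ref{main}, or $0\le R\le C_{|G|}$ in case (b). Then $(R_1,R,R)$ with $R_1\ge0$ is achievable if and only if
\[
R_1+R\le\log|G|-\min\{d(P):I(P)\ge R\}.
\]
\item[(iii)] In case (b), the sum capacity is
\[
\log|G|+\max_P\big\{I(P)+H(P)-H(P*P)\big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
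Let $R\le C_G(\delta)$, and take a reliable code $\CC$ of length $n$, rate $R'\ge R-\epsilon$ and doubling at most $\delta+\epsilon$. Treat $n$ channel uses as one letter. Use independent random codebooks, with letters uniform on $G^n$ for user 1 and uniform on $\CC$ for users 2 and 3. Treating interference as noise achieves $(\log|G|-R'-\delta,R',R')$ up to $o_\epsilon(1)$. Time sharing with $(\log|G|,0,0)$ shows that $(\log|G|-R-\delta,R,R)$ is achievable. With Section \ref{match}, this gives achievability in all three parts.

For the converses, let $\bX_2,\bX_3$ be the transmitted words and put $\bar I=\frac12[I(\bX_2;\bY_2)+I(\bX_3;\bY_3)]$. Fano's inequality gives $n(R_2+R_3)\le2\bar I+o(n)$ and
\begin{equation}\label{icconv}
nR_1-o(n)\le n\log|G|-H(\bX_2+\bX_3)\le n\log|G|-\bar I-d(\bX_2,\bX_3).
\end{equation}

In (i), this forces $d(\bX_2,\bX_3)=o(n)$. Also $H(\bX_2|\bY_2)=o(n)$, so Lemma \ref{robust} gives $R\le C_G$.

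In (ii), the minimum is zero for $R\le C_S^U$, and \eqref{icconv} suffices. Otherwise $R=I(P_\lambda)$ for some $\lambda\ge\lambda_0$. Theorem \ref{upper} gives
\[
\lambda\,d(\bX_2,\bX_3)\ge\bar I-nM_1\ge n\lambda\,d(P_\lambda)-o(n).
\]
If $\lambda>0$, we insert this in \eqref{icconv} and note that $d(P_\lambda)$ is the minimum in (ii). The case $\lambda=0$ follows by lowering $R$ and letting $\lambda\downarrow0$.

In (iii), we get $n(R_1+R_2+R_3)\le n\log|G|+\bar I-d(\bX_2,\bX_3)+o(n)$, and we apply Theorem \ref{upper} with $\lambda=1$.
\end{proof}

Part (i) shows that the quantity $C_G$ of \cite{sp11}, although defined through a restricted class of codes, is a limit for arbitrary codes in a network. In part (iii), suppose that the uniform input is not optimal for $W$. At $U$ the gradient of $d$ vanishes and that of $I$ does not, while the capacity-achieving input has $d>0$. So the sum capacity lies strictly between $\log|G|+C_G$ and $\log|G|+C_{|G|}$. Over fields the rates in (ii) and (iii) are achievable by the coset codes of \cite[Thm.~2]{psp}, and the theorem shows that no other codes do better.

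\section{Conclusion}
We have determined the tradeoff between rate and closure under addition on regular channels when the doubling is small. Near a regular channel with uniform optimal input we have determined it for all values of the doubling, and obtained the sum capacity of an associated interference channel. On every channel, the tradeoff begins at the capacity of group codes. We have not determined $C_G(\delta)$ for $\delta>0$ on channels that are not regular, or for large $\delta$ in general, and we have not estimated the largest range in which \eqref{formula} holds.

\appendices

\section{Proof of Lemma \ref{key}}\label{appkey}
Let $\mu,\nu$ be the laws of $\bA,\bB$, and let $\mu_i,\nu_i$ be their marginals. Put $k_i(x,y)=\Pr(A_i=x,B_i=y)/(\mu_i(x)\nu_i(y))$. The function $k_i-1$ has mean zero in each variable and is bounded by $\theta$. The singular value decomposition therefore gives
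\[
k_i(x,y)=1+\sum_{j=1}^{q-1}\sigma_{ij}f_{ij}(x)g_{ij}(y),\qquad0\le\sigma_{ij}\le\theta.
\]
Together with $f_{i0}=g_{i0}=1$, the $f_{ij}$ and $g_{ij}$ form orthonormal bases of $L^2(\mu_i)$ and $L^2(\nu_i)$.

For $a=(a_1,\dots,a_n)\in[0,1]^n$ define the kernel
\[
K_a(x,x')=\prod_i\Big(1+a_i\sum_{j\ge1}f_{ij}(x_i)f_{ij}(x_i')\Big)=\prod_i\Big(1-a_i+a_i\frac{\mathbf{1}[x_i=x_i']}{\mu_i(x_i)}\Big).
\]
The first form shows that it is positive semidefinite. The second shows that its entries are nonnegative and its diagonal entries are at least one. Let $\|u\|_a^2=\sum_{x,x'}u(x)u(x')K_a(x,x')$, and define
\[
\Phi_a(\mu)=\min_u\Big\{\log\|u\|_a^2+2\sum_x\mu(x)\log\frac{\mu(x)}{u(x)}\Big\}.
\]
Here $u$ is positive on the support of $\mu$ and zero elsewhere. The objective is invariant under scaling of $u$. On the set $\|u\|_a=1$ we have $u\le1$, and the objective tends to infinity if some $u(x)$ on the support tends to zero. So the minimum is attained. A scalar subscript stands for a constant vector. The same definitions apply to $\nu$, with $g_{ij}$ in place of $f_{ij}$.

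\subsection{Reduction to $\Phi$}
Let $\omega$ be the joint law of $(\bA,\bB)$, and let $u,u'$ be admissible for $\mu,\nu$. By Jensen's inequality,
\[
\E\log\frac{u(\bA)u'(\bB)\prod_ik_i(A_i,B_i)}{\omega(\bA,\bB)}\le\log\sum_{x,y}u(x)u'(y)\prod_ik_i(x_i,y_i).
\]
Expand the product in the two bases. A term with $w$ nonconstant factors has coefficient at most $\theta^w\le(\alpha\beta)^{w/2}$. By the Cauchy--Schwarz inequality, the sum is at most $\|u\|_\alpha\|u'\|_\beta$. Since $\E\log k_i(A_i,B_i)=I(A_i;B_i)$, optimizing over $u$ and $u'$ gives
\begin{equation}\label{toPhi}
\sum_iI(A_i;B_i)-I(\bA;\bB)\le\tfrac12\Phi_\alpha(\mu)+\tfrac12\Phi_\beta(\nu).
\end{equation}

\subsection{One coordinate}
Fix $i$ and all $a_j$ with $j\ne i$. In this step only, write $\varphi(t)$ and $\|\cdot\|_{(t)}$ for $\Phi_a(\mu)$ and $\|\cdot\|_a$ at $a_i=t$. We claim that
\begin{equation}\label{onestep}
\varphi(t)-\varphi(0)\le\frac{6t}{p}\big(\varphi(1)-\varphi(0)\big).
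\end{equation}
We have $\|u\|_{(t)}^2=\|u\|_{(0)}^2+tN(u)^2$, where $N$ is the seminorm defined by $N(u)^2=\sum_{j\ge1}\|uf_{ij}\|_{(0)}^2$. Let $v$ attain $\varphi(0)$, scaled so that $\|v\|_{(0)}=1$. Using $v$ as a trial function gives
\begin{equation}\label{trial}
\varphi(t)-\varphi(0)\le\log(1+tN(v)^2)\le tN(v)^2.
\end{equation}

It remains to bound $\varphi(1)-\varphi(0)$ from below. Let $K$ be the kernel at $a_i=0$. Stationarity of $v$ reads $v(x)\sum_{x'}K(x,x')v(x')=\mu(x)$. So $\pi(x,x')=v(x)v(x')K(x,x')$ is a probability law with both marginals equal to $\mu$. Define a seminorm by
\[
[h]^2=\|vh\|_{(0)}^2=\sum_{x,x'}\pi(x,x')h(x)h(x').
\]
Put $m=1/p-1\ge1$. For all real functions $h$,
\begin{equation}\label{three}
[h]^2\le\E_\mu h^2,\qquad[1+h]^2=1+2\E_\mu h+[h]^2,\qquad N(vh)^2\le m\,\big[\,|h|\,\big]^2.
\end{equation}
The first two statements use only the marginals of $\pi$. The third holds because $\pi\ge0$ and $|\sum_{j\ge1}f_{ij}(x_i)f_{ij}(x_i')|\le m$.

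After scaling, any admissible $u$ has the form $u=v(1+w)$ with $w>-1$ and $\E_\mu\log(1+w)=0$. By \eqref{three}, its objective at $t=1$ is $\varphi(0)+\log(1+\xi)$, where
\[
\xi=2\E_\mu w+[w]^2+N(u)^2.
\]
Let $w_-=\max(-w,0)$. Since $w-\log(1+w)\ge w_-^2/2$, we have $2\E_\mu w\ge\E_\mu w_-^2\ge[w_-]^2$. Thus $\xi\ge[w_-]^2+[w]^2+N(u)^2$. Now use $v=u-vw$, $|w|=w+2w_-$, \eqref{three} and the Cauchy--Schwarz inequality:
\[
N(v)\le N(u)+N(vw)\le N(u)+\sqrt m\,\big([w]+2[w_-]\big)\le\sqrt{(1+5m)\,\xi}.
\]
This holds for every admissible $u$. Also $N(v)^2\le m$, by \eqref{three} with $h=1$. Since $\log(1+z)\ge z/(1+z)$,
\[
\varphi(1)-\varphi(0)\ge\log\Big(1+\frac{N(v)^2}{1+5m}\Big)\ge\frac{N(v)^2}{1+6m}\ge\frac p6N(v)^2.
\]
Together with \eqref{trial}, this proves \eqref{onestep}.

\subsection{Comparison with erasures}
Put $z=6\alpha/p\le\rho$. By \eqref{onestep}, $\varphi(\alpha)\le(1-z)\varphi(0)+z\varphi(1)$. Apply this to each coordinate in turn. We get $\Phi_\alpha(\mu)\le\E\,\Phi_{\mathbf{1}_E}(\mu)$, where the random set $E$ contains each coordinate independently with probability $z$.

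For fixed $E$, let $\mu_E$ be the law of $\bA_E$. The trial function $u(x)=\mu(x)\big(\prod_{i\in E}\mu_i(x_i)/\mu_E(x_E)\big)^{1/2}$ has $\|u\|_{\mathbf{1}_E}\le1$, and so $\Phi_{\mathbf{1}_E}(\mu)\le\TC(\bA_E)$. By the chain rule,
\[
\E\,\TC(\bA_E)=z\sum_i\E\,I\big(A_i;\bA_{E\cap\{1,\dots,i-1\}}\big).
\]
The sum on the right is nondecreasing in $z$. Hence $\Phi_\alpha(\mu)\le(z/\rho)\,\TC(\hat\bA)$, where $\hat\bA$ is the output of an erasure channel that keeps each letter of $\bA$ with probability $\rho$.

Finally, replace the letters $\hat A_i$ by $\tilde A_i$ one at a time. If $\mathbf{O}$ denotes the other $n-1$ outputs at step $i$, the total correlation changes by $I(\tilde A_i;\mathbf{O})-\rho I(A_i;\mathbf{O})$. This is nonnegative by \eqref{reverse}. Therefore $\Phi_\alpha(\mu)\le\frac{6\alpha}{p\rho}\TC(\tilde\bA)$. The same argument applies to $\nu$, and \eqref{toPhi} completes the proof. \hfill$\square$

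\section{Proof of Lemma \ref{doubling}}\label{appdoubling}
If $b=0$, every $d(P_i,P_i')$ is zero and there is nothing to prove. Assume $0<b\le p$. Let $\bV=\bX+\bX'$. Let $\bZ,\bZ'$ be the outputs of independent copies of $N_r$ with inputs $\bX,\bX'$. Then $\bZ+\bZ'$ is the output of $N_{r^2}$ with input $\bV$. Every letter of these vectors takes each value with probability at least $p$.

Put $\zeta_i=I(Z_i;\bZ_{<i})$ and $\zeta_i'=I(Z_i';\bZ'_{<i})$. Since $N_r$ is a degraded version of $W$, we have $\zeta_i\le I(Y_i;\bY_{<i})\le\tau$ and $\TC(\bZ)\le\TC(\bY)$. The same holds for the primed quantities.

Let $Q_i$ be the law of $Z_i$, and let $Q_i+\Delta_i$ be its conditional law given $\bZ_{<i}$. Define $Q_i'$ and $\Delta_i'$ in the same way. Then $\Delta_i$ and $\Delta_i'$ are independent, and \eqref{pinsker} gives $\E\|\Delta_i\|^2\le2\zeta_i$ and $\E\|\Delta_i'\|^2\le2\zeta_i'$. Given both pasts, the law of $Z_i+Z_i'$ differs from $Q_i*Q_i'$ by
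\[
\Delta_i*\Delta_i'+\Delta_i*(Q_i'-U)+(Q_i-U)*\Delta_i',
\]
because $\Delta_i*U=\Delta_i'*U=0$. The norm of this difference is at most $\|\Delta_i\|\|\Delta_i'\|+b\|\Delta_i\|+b\|\Delta_i'\|$. By \eqref{pinsker},
\[
I(Z_i+Z_i';\bZ_{<i},\bZ'_{<i})\le\frac3p\big(4\zeta_i\zeta_i'+2b^2\zeta_i+2b^2\zeta_i'\big)\le\frac6p(\tau+b^2)(\zeta_i+\zeta_i').
\]
Summing over $i$, we obtain
\begin{equation}\label{sumtc}
\TC(\bZ+\bZ')\le\frac6p(\tau+b^2)\big(\TC(\bY)+\TC(\bY')\big).
\end{equation}

Apply Lemma \ref{key} with $\bA=\bX'$, $\bB=\bV$, $\tilde\bA=\bZ'$ and $\tilde\bB=\bZ+\bZ'$. The ratio in that lemma is $P_i(y-x)/(P_i*P_i')(y)$. Its numerator and denominator differ by at most $\max P_i-\min P_i\le b$, so we can take $\theta=b/p$. Let $\alpha=\theta t$ and $\beta=\theta/t$. For fixed $t>0$ these are admissible once $\eta$ is small. By \eqref{sumtc},
\[
\sum_iI(X_i';V_i)-I(\bX';\bV)\le\frac{3b}{p^2\rho}\Big(t+\frac{6(\tau+b^2)}{pt}\Big)\big(\TC(\bY)+\TC(\bY')\big).
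\]
Choose first $t$ and then $\eta$ so small that the coefficient is at most $sb$. The same bound holds with $\bX$ and $\bX'$ exchanged. Averaging the two bounds and using \eqref{ddef} proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{robust}}\label{approbust}
We use the following form of \cite[Thm.~1.3]{ggmt}. There is an absolute constant $c_0$ such that, if $A,A'$ are independent variables in a finite Abelian group annihilated by an integer $m\ge2$, then some subgroup $\Lambda$ satisfies $d(A,U_\Lambda)\le c_0m^3d(A,A')$. Here $U_\Lambda$ is uniform on $\Lambda$.

\subsection{Passing to a coset}
Apply this in $G^n$ with $m=|G|$. Since
\[
2d(\bX,U_\Lambda)=H([\bX]_\Lambda)+\big(\log|\Lambda|-H(\bX|[\bX]_\Lambda)\big),
\]
both nonnegative terms on the right are at most $cn\epsilon$, where $c$ depends only on $G$.

We next reveal a few letters, as in the pinning argument of \cite{montanari}. For $K\le G^n$, write $K(i)$ for its projection onto coordinate $i$. Draw independent uniform positions $i_1,i_2,\dots$, and let $\Lambda_j$ consist of the words of $\Lambda$ that vanish at $i_1,\dots,i_j$. Put $e_j=\log|\Lambda_j|-H(\bX|[\bX]_{\Lambda_j})\ge0$. With $i=i_{j+1}$,
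\[
e_j-e_{j+1}=\log|\Lambda_j(i)|-H(X_i|[\bX]_{\Lambda_j})\ge0.
\]
These differences sum to at most $cn\epsilon$. So for some $j<n\sqrt\epsilon$ and some choice of $i_1,\dots,i_j$, the group $\Lambda'=\Lambda_j$ satisfies
\[
\sum_i\big(\log|\Lambda'(i)|-H(X_i|[\bX]_{\Lambda'})\big)\le cn\sqrt\epsilon,\qquad e_j\le cn\epsilon.
\]
Moreover $H([\bX]_{\Lambda'})\le cn\epsilon+j\log|G|$, and hence
\begin{equation}\label{large}
H(\bX)\le\log|\Lambda'|+n\,o_\epsilon(1).
\end{equation}

Let $\hat\bX$ be $\bX$ conditioned on a coset $v+\Lambda'$, and let $\hat\bY$ be its channel output. By averaging, we can choose the coset so that the three nonnegative quantities
\[
H(\hat\bX|\hat\bY),\qquad\log|\Lambda'|-H(\hat\bX),\qquad\sum_i\big(\log|\Lambda'(i)|-H(\hat X_i)\big)
\]
are all $n\,o_\epsilon(1)$. For every $K\le\Lambda'$, the first two give
\[
\log|K|\le H(\hat\bX|[\hat\bX]_K)+n\,o_\epsilon(1)\le\sum_iI(\hat X_i;\hat Y_i|[\hat X_i]_{K(i)})+n\,o_\epsilon(1).
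\]
Let $I_K$ be the last sum with each $\hat X_i$ replaced by a uniform letter of $v_i+\Lambda'(i)$. By the third quantity, Pinsker's inequality and uniform continuity, the replacement changes the sum by $n\,o_\epsilon(1)$. Thus there is a positive $\eta=o_\epsilon(1)$ such that
\begin{equation}\label{constraints}
\log|K|\le I_K+n\eta\qquad\text{for all }K\le\Lambda'.
\end{equation}
We may assume $\eta<1/4$.

\subsection{Construction of a group code}
We use a random homomorphism ensemble in the manner of \cite{como,sp13}. Write $\Lambda'=\bigoplus_h\mathbb{Z}_h^{k_h}$, where $h$ runs over the prime powers dividing $|G|$. Let $J\le\Lambda'$ be the sum of the terms with $k_h\ge n\sqrt\eta$. Then $\log|J|\ge\log|\Lambda'|-n\,o_\epsilon(1)$.

Keep $n$ fixed, let $l\to\infty$, and put $k=\lfloor(1-2\sqrt\eta)l\rfloor$. The message group is $J^k$. The code has $l$ letters for each $i\in\{1,\dots,n\}$. Each of these letters encodes the message $a$ as $f(a)_i+u$, where $f$ is a uniform homomorphism from $J^k$ to $\Lambda'$ and $u$ is uniform on $v_i+\Lambda'(i)$. All choices of $f$ and $u$ are independent. Every code in the ensemble is a shifted group code.

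For a nonzero message difference $a$, the value $f(a)$ is uniform on a subgroup $K_a\le\Lambda'$. This subgroup contains all $k$ components of $a$, so at most $|K|^k$ differences have $K_a=K$. Also, $a$ has a nonzero coordinate in some factor $\mathbb{Z}_h$ with $k_h\ge n\sqrt\eta$. That coordinate can be mapped to each of the $k_h$ such factors of $\Lambda'$, so $|K_a|\ge2^{n\sqrt\eta}$. By \eqref{constraints}, every $K$ of the form $K_a$ satisfies
\[
I_K\ge\big(1-\sqrt\eta/\log2\big)\log|K|>(1-2\sqrt\eta)\log|K|.
\]

Decode by joint typicality in each of the $n$ classes of letters. Because of the shifts $u$, the transmitted word and the output are independent of the homomorphisms. A competitor with $K_a=K$ differs from the transmitted word by independent uniform elements of the groups $K(i)$. It therefore passes the test with probability at most $\exp(-l[I_K-\epsilon'])$, where $\epsilon'$ is as small as we wish. The average error probability is at most
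\[
o(1)+\sum_K|K|^k\exp\big(-l[I_K-\epsilon']\big),
\]
where $K$ runs over the finitely many subgroups of the form $K_a$. This tends to zero as $l\to\infty$. An affine encoder with error probability below $1/2$ is injective, so $nC_G\ge(1-2\sqrt\eta)\log|J|$. Together with \eqref{large}, this proves the lemma. \hfill$\square$

\end{document}
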